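# Parameter estimation for a diffusion process observed with noise of arbitrary size

Claude

*Autonomous unpublished manuscript*

**Abstract** A one-dimensional ergodic diffusion is observed at times $i\delta_N$, $i=1,\dots,N$, with an additive noise of variance $\rho_N^2$. Minimum contrast estimators are known to be consistent when $\rho_N$ is constant or tends to zero. We let $\rho_N$ be arbitrary and find the exact limit of consistent estimation. Let $m$ be the least order of the multi-time moments which identify the parameter. A contrast built on lagged products of the observations gives a consistent estimator as soon as $N\delta_N/(1+\rho_N^2\delta_N)^m\to\infty$, for any centred noise of finite variance. When this condition fails, the noise is Gaussian and the diffusion is rapidly mixing, no consistent estimator exists. Every integer $m$ occurs. For strong noise we also prove local asymptotic normality, with one rate for each order of moments, and construct an efficient estimator.

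**Keywords:** contrast function, hidden diffusion, low signal-to-noise ratio, consistency threshold, local asymptotic normality.

## 1. Introduction

A diffusion process is rarely recorded exactly, and the measurement error may be much larger than the process itself. This paper determines how large the error can be before parametric inference becomes impossible. Consider an ergodic solution of

$$dX_t=b(X_t,\theta)\,dt+\sigma(X_t,\theta)\,dB_t, \tag{1.1}$$

where typically $\theta=(\kappa,\lambda)$, with $\kappa$ in the drift and $\lambda$ in the diffusion coefficient. The data are

$$Y_i=X_{i\delta_N}+\rho_N\varepsilon_i,\qquad i=1,\dots,N, \tag{1.2}$$

where the $\varepsilon_i$ are i.i.d., centred, of variance one and independent of $X$.

The case without noise is classical (see *e.g.* Yoshida (1992), Kessler (1997)). Noisy observations on a fixed time interval are treated in Gloter and Jacod (2001) and Jacod et al. (2009). For $\delta_N\to0$ and $N\delta_N\to\infty$, Favetto (2010, Theorem 5.1) proves that contrasts based on local means give consistent estimators of $(\kappa,\lambda)$. There, $\rho_N$ is constant or tends to zero, and the noise is symmetric with a moment of order eight. Asymptotic normality for a fixed noise level is obtained in Favetto (2016) and Nakakita and Uchida (2019). The latter paper covers the multidimensional case and estimates the drift efficiently.

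The methods based on local means begin by recovering the hidden path approximately. Averaging the data over one unit of time leaves a noise of variance about $\rho_N^2\delta_N$, so this approach needs $\rho_N^2\delta_N\to0$. Here we put no restriction on $\rho_N$. Set

$$T_N=N\delta_N,\qquad v_N=1+\rho_N^2\delta_N,$$

and let $m$ be the least integer such that the functions $\mathbb E_\theta(X_{t_1}\cdots X_{t_k})$, $k\le m$, determine $\theta$. Our main result (Theorem 5.1) is that the threshold for consistent estimation is

$$T_N/v_N^{\,m}\longrightarrow\infty. \tag{1.3}$$

Under (1.3), a minimum contrast estimator is consistent. It uses neither $\rho_N$ nor the law of the noise, it needs no symmetry and only two moments of $\varepsilon_i$, and $\delta_N$ need not tend to zero. If (1.3) fails, the noise is Gaussian and $X$ is rapidly mixing, no estimator is consistent. For the Ornstein-Uhlenbeck process with $\delta_N=N^{-1/2}$, the condition is $\rho_N=o(N^{3/8})$. Above the threshold, when $v_N\to\infty$, the parameter splits into blocks which are estimated at the rates $(T_N/v_N^k)^{1/2}$, $k\le m$. We prove asymptotic normality at these rates. For Gaussian noise and $v_N$ at least a power of $T_N$, we prove local asymptotic normality and efficiency (Theorem 5.2).

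The principle that the first informative moment governs estimation in strong noise comes from models with independent copies of a hidden variable. Abbe et al. (2018) obtain the analogue of (1.3) for estimation under a group action, and Balanov et al. (2026b) treat general latent variable models. The grading of the Fisher information by moment order appears in Fan et al. (2021) and in Balanov et al. (2026a), who also relate it to the efficiency of moment methods. In a signal processing model with Markov dependence, Abraham et al. (2025) carry over upper bounds from the independent case.

Our data come from a single trajectory, so the likelihood does not factorize. Revealing $X$ at the ends of blocks would restore a product form, but it would give away far more information than the sample contains. We show instead that the observed blocks form a Markov chain, up to a negligible error in total variation. The proof exchanges two copies of $X$ after they meet, a device due to Karlin and McGregor (1959) and used for Gibbs measures by van den Berg (1993).

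Section 2 lists the assumptions. Section 3 introduces the lagged products, and Section 4 gives limit theorems for them and for likelihood ratios. The statistical results are in Section 5, followed by examples in Section 6 and comments in Section 7. Section 8 contains the proofs, and the Appendix recalls the classical results that they use.

## 2. Assumptions and Notations

The parameter set $\Theta\subset\mathbb R^d$ is compact. Throughout, $\sup_N\delta_N<\infty$, $T_N\to\infty$, and the law of $\varepsilon_i$ does not depend on $N$. We often drop the index $N$ from $\delta,\rho,T,v$. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and $\mathbb N^*=\{1,2,\dots\}$.

To include square-root and bounded diffusions, we state the assumptions on the process. For each $\theta$, $X$ is a Markov process with continuous paths on an interval, with semigroup $P_t^\theta$.

**(H1)** $P_t^\theta$ preserves bounded continuous functions and is symmetric with respect to a probability $\nu_\theta$. For every $x$, $\|P_t^\theta(x,\cdot)-\nu_\theta\|\to0$ as $t\to\infty$.

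Under $\mathbb P_\theta$ the process is stationary. Define the correlation functions and the cumulant functions

$$M_k^\theta(t_1,\dots,t_k)=\mathbb E_\theta(X_{t_1}\cdots X_{t_k}),\qquad C_k^\theta(t_1,\dots,t_k)=\operatorname{cum}_\theta(X_{t_1},\dots,X_{t_k}).$$

They are symmetric and translation invariant. We identify any such function with a function of the gaps $g=(g_1,\dots,g_{k-1})\in\mathbb R_+^{k-1}$ between the ordered times, and write $|g|=\sum g_r$. For $k=1$ it is a number, and integration over $\mathbb R_+^0$ means evaluation.

**(H2)** For all $q$, $\sup_\theta\mathbb E_\theta\sup_{t\le1}|X_t|^q<\infty$. Each $M_k^\theta(g)$ is continuous in $(\theta,g)$.

**(H3)** For $\theta\ne\theta'$, the number $m(\theta,\theta')=\inf\{k:M_k^\theta\neq M_k^{\theta'}\}$ is finite.

**Lemma 2.1.** *Let $b$ and $\sigma>0$ be continuous on $\mathbb R\times\Theta$ and locally Lipschitz in $x$, with $|b|+\sigma\le c(1+|x|)$. Suppose that (1.1) is positive recurrent for each $\theta$ and that $\sup_\theta\nu_\theta(|x|^q)<\infty$ for all $q$. Then (H1)-(H2) hold. If moreover distinct parameters give distinct pairs $(b,\sigma)$ and each $\nu_\theta$ is determined by its moments, then (H3) holds.*

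Compared with Favetto (2010), we ask less smoothness of the coefficients, but we add two conditions: the moment bounds are uniform in $\theta$, and the parameter is identified through moments. The second cannot be avoided in strong noise (see the remark after Theorem 5.1).

Consistency uses (H1)-(H3) only. Lower bounds need a mixing rate, and rates of convergence need smoothness as well. Let $\beta_\theta(t)=\int\|P_t^\theta(x,\cdot)-\nu_\theta\|\,\nu_\theta(dx)$, which decreases to zero by (H1).

**(H4)** For all $q$, $\sup_\theta\beta_\theta(t)=O(t^{-q})$ as $t\to\infty$.

**(H5)** Each $M_k^\theta(g)$ is $\mathcal C^\infty$ in $\theta\in\mathring\Theta$. Every $\theta$-derivative is continuous in $(\theta,g)$ and has polynomial growth in $g$, locally uniformly in $\theta$.

Finally, the *order* of a continuous non-constant function $\psi:\Theta\to\mathbb R^e$ is

$$m(\psi)=\sup\{m(\theta,\theta'):\psi(\theta)\ne\psi(\theta')\}\in\mathbb N^*\cup\{\infty\}.$$

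The order of the model is the order of $\psi(\theta)=\theta$. The choices $\psi=\kappa$ and $\psi=\lambda$ treat the two coefficients separately.

## 3. Small sample properties of the lagged products

We begin with three facts on the hidden process. The first shows that the order does not depend on the sampling interval.

**Lemma 3.1.** *Assume (H1)-(H2). If $M_k^\theta=M_k^{\theta'}$ on $(\delta\mathbb N^*)^{k-1}$ for some $\delta>0$, then $M_k^\theta=M_k^{\theta'}$.*

**Lemma 3.2.** *Assume (H1). Let $X,X'$ be independent with semigroup $P^\theta_t$, and let $\tau=\inf\{t\ge 0:X_t=X'_t\}$. Exchanging the two paths after $\tau$ does not change the law of $(X,X')$. If both are stationary, then*

$$\beta_\theta(t)\le\mathbb P(\tau>t)\le4\beta_\theta(t).$$

*Moreover, (H4) holds if the spectral gaps of the generators are bounded away from zero.*

**Lemma 3.3.** *Under (H1), (H2) and (H4), $|C_k^\theta(g)|\le c_{k,q}(1+|g|)^{-q}$ for all $k,q$, uniformly in $\theta$. If (H5) also holds, every $\theta$-derivative of $C_k^\theta$ satisfies such bounds, locally uniformly on $\mathring\Theta$.*

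A *weight of order $k$* is a continuous function $w$ on $\mathbb R_+^{k-1}$ with

$$\|w\|_*=\sup_g|w(g)|\prod_r(1+g_r)^3<\infty.$$

For $\mathbf i=(i_1<\dots<i_k)$ in $\{1,\dots,N\}$, let $g_{\mathbf i}$ be the vector of gaps of $(i_1\delta,\dots,i_k\delta)$. Define

$$S_N(w)=\frac{\delta^{k-1}}N\sum_{\mathbf i}w(g_{\mathbf i})\,Y_{i_1}\cdots Y_{i_k},\qquad G_N(w)=\Big(\frac{\delta^{k-1}}N\Big)^{1/2}\sum_{\mathbf i}w(g_{\mathbf i})\,\varepsilon_{i_1}\cdots\varepsilon_{i_k}. \tag{3.1}$$

Since the indices are distinct, the expectation of $S_N(w)$ does not involve the noise:

$$s_N(w,\theta):=\mathbb E_\theta S_N(w)=\int wM_k^\theta\,d\mu_{k,N}. \tag{3.2}$$

Here $\mu_{k,N}$ puts mass $\delta^{k-1}(1-|g|/T)_+$ at each $g\in(\delta\mathbb N^*)^{k-1}$.

**Proposition 3.1.** *Assume (H1)-(H2). Let $X$ have parameter $\theta$ and any initial law such that $\sup_t\mathbb E|X_t|^q<\infty$ for all $q$. There is a sequence $\omega_N\to0$ such that, for every weight $w$ of order $k$, $\mathbb E\,G_N(w)^2\le\|w\|_*^2$ and*

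$$\mathbb E\Big(S_N(w)-s_N(w,\theta)-\sqrt{(\rho^2\delta)^k/T}\;G_N(w)\Big)^2\le c_k\|w\|_*^2\Big(\omega_N+\frac{v^{k-1}}T\Big). \tag{3.3}$$

*In the stationary case under (H4), one can take $\omega_N=1/T$, with $c_k$ independent of $\theta$.*

## 4. Convergence in distribution results

**Theorem 4.1.** *If $\delta_N\to0$, any finite family of variables $G_N(w)$ converges in law to a centred Gaussian vector. The limiting covariance of $G_N(w)$ and $G_N(w')$ is $\int ww'\,dg$ if the two weights have the same order, and zero otherwise.*

The next theorem is the source of all our lower bounds. Suppose that

$$\varepsilon_i\sim\mathcal N(0,1),\qquad\delta_N\to\delta_\infty\ge0,\qquad T_N=O(v_N^{K_0})\ \text{ for some }K_0>0. \tag{4.1}$$

In particular $v_N\to\infty$. Fix $\theta_0\in\Theta$. We say that a sequence $(\theta_N)$ in $\Theta$ has *profile* $f=(f_k)_{k\ge1}$ if, for every $k$, the functions

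$$f_{k,N}=\sqrt{T/v^k}\,\big(C_k^{\theta_N}-C_k^{\theta_0}\big)$$

satisfy $\sup_N\|f_{k,N}\|_*<\infty$ and converge to $f_k$ locally uniformly. The sequence $\theta_N$ need not tend to $\theta_0$. By (4.1), $f_k=0$ for $k>K_0$.

Let $\Lambda$ be Lebesgue measure if $\delta_\infty=0$, and $\delta_\infty$ times the counting measure of $\delta_\infty\mathbb Z$ otherwise. Set

$$\langle f,f'\rangle=\sum_k\frac1{k!}\int_{\mathbb R^{k-1}}(f_kf'_k)(0,t_2,\dots,t_k)\,\Lambda(dt_2)\cdots\Lambda(dt_k). \tag{4.2}$$

When $\delta_\infty=0$, this equals $\sum_k\int_{\mathbb R_+^{k-1}}f_kf_k'\,dg$. Denote by $P_\theta^N$ the law of $(Y_1,\dots,Y_N)$ under $\mathbb P_\theta$.

**Theorem 4.2.** *Assume (H1), (H2), (H4) and (4.1). Consider finitely many sequences $(\theta_N)$, each with a profile. Under $P^N_{\theta_0}$, the variables $\log(dP^N_{\theta_N}/dP^N_{\theta_0})$ converge jointly in law to a Gaussian vector with means $-\frac12\langle f,f\rangle$ and covariances $\langle f,f'\rangle$.*

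## 5. Statistical estimation by contrast minimization

### 5.1. Definition of the contrast and consistency threshold

Fix $\psi$ and let $m=m(\psi)$. For $a\in(\mathbb N^*)^{k-1}$, let $w_a(g)=e^{-a\cdot g}$ and $|a|=\sum a_r$. For $k=1$ there is a single such weight, equal to $1$. Define

$$\mathcal E_N(\theta)=\sum_{1\le k\le m}\ \sum_{a\in(\mathbb N^*)^{k-1}}2^{-k-|a|}\min\big\{1,\,|S_N(w_a)-s_N(w_a,\theta)|\big\}. \tag{5.1}$$

This function is continuous on $\Theta$. Let $\tilde\theta_N$ be any measurable minimizer. Consider the condition

$$T_N/v_N^{\,k}\to\infty\quad\text{for every integer }k\le m, \tag{5.2}$$

which is (1.3) when $m$ is finite.

**Theorem 5.1.** *Assume (H1)-(H2).*

1. *Suppose that (H3) and (5.2) hold. Then $\psi(\tilde\theta_N)\to\psi(\theta_0)$ in probability, for every true value $\theta_0\in\Theta$ and every initial law as in Proposition 3.1. In the stationary case under (H4), the convergence is uniform in $\theta_0$.*
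2. *Suppose that (H4) holds, the noise is Gaussian and (5.2) fails. Then there are $\theta_0,\theta_1$ with $\psi(\theta_0)\ne\psi(\theta_1)$ such that $P^N_{\theta_0}$ and $P^N_{\theta_1}$ are mutually contiguous along a subsequence. Hence no estimator of $\psi(\theta)$ is consistent on $\Theta$, even if $\rho_N$ is known.*
3. *Suppose that (H4) holds, the noise is Gaussian, $\delta_N\to0$, $m(\theta_0,\theta_1)=k$ and $T_N/v_N^k\to u\in[0,\infty)$. Then the smallest sum of the two error probabilities in testing $\theta_0$ against $\theta_1$ tends to*
$$2\Phi\Big(-\tfrac12\sqrt u\;\|M_k^{\theta_1}-M_k^{\theta_0}\|_{L^2(\mathbb R_+^{k-1})}\Big),$$
*where $\Phi$ is the standard normal distribution function.*

**Remark.** Condition (5.2) holds for every $m$ when $\rho_N^2\delta_N$ is bounded, and in particular in both noise regimes of Favetto (2010). Point 2 does not use (H3). So under (H4), if (H3) fails, $\theta$ cannot be estimated consistently in Gaussian noise once $v_N$ exceeds a positive power of $T_N$.

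### 5.2. Rates of convergence and efficiency

From now on, $m$ is the order of the model, assumed finite, and $\tilde\theta_N$ is the corresponding estimator.

A *graded chart* is an open set $O\subset\mathring\Theta$ with smooth coordinates $(\vartheta_1,\dots,\vartheta_m)$ ranging over an open box, where each $\vartheta_k$ is a possibly empty block. We require, for $k\le m$, that $M_k^\theta$ depends only on $\vartheta_1,\dots,\vartheta_k$, and that

$$I_k(\theta)=\int_{\mathbb R_+^{k-1}}\dot C_k^\theta(g)\,\dot C_k^\theta(g)^\top dg,\qquad\dot C_k^\theta=\partial_{\vartheta_k}C_k^\theta, \tag{5.3}$$

is positive definite. Note that $\dot C_k^\theta=\partial_{\vartheta_k}M_k^\theta$, because $M_k^\theta-C_k^\theta$ is a polynomial in correlations of lower order.

**Lemma 5.1.** *Assume (H1)-(H5) and $m<\infty$. The graded charts cover a dense open subset of $\mathring\Theta$.*

Fix a graded chart and identify $\theta$ with its coordinates. As in the two-step method of moments of Hansen (1982), we use the first estimator to choose the weights. When $\tilde\theta_N\in O$, define

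$$\mathcal F_N(\theta)=\sum_{k=1}^m\big|S_N(\dot C_k^{\tilde\theta_N})-s_N(\dot C_k^{\tilde\theta_N},\theta)\big|^2,\qquad\theta\in O, \tag{5.4}$$

where vector weights are treated componentwise. Let $\hat\theta_N$ be the zero of $\mathcal F_N$ nearest to $\tilde\theta_N$. If this does not define a unique point, set $\hat\theta_N=\tilde\theta_N$. Let $R_N$ be the diagonal matrix which multiplies the block $\vartheta_k$ by $(T_N/v_N^k)^{1/2}$, and let $I=\operatorname{diag}(I_1,\dots,I_m)$.

**Theorem 5.2.** *Assume (H1)-(H5), $\delta_N\to0$ and (1.3), and let $\theta_0\in O$.*

1. *For any sequence $\theta_N\to\theta_0$, $R_N(\hat\theta_N-\theta_N)$ is tight under $\mathbb P_{\theta_N}$. If $v_N\to\infty$, then under $\mathbb P_{\theta_N}$*
$$R_N(\hat\theta_N-\theta_N)\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,I(\theta_0)^{-1}\big).$$
2. *Suppose that the noise is Gaussian and $v_N\ge T_N^{\,\alpha}$ for some $\alpha>0$. There are statistics $\Delta_N$, converging in law to $\mathcal N(0,I(\theta_0))$ under $P_{\theta_0}^N$, such that for every $h\in\mathbb R^d$*
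$$\log\frac{dP^N_{\theta_0+R_N^{-1}h}}{dP^N_{\theta_0}}=h\cdot\Delta_N-\tfrac12h^\top I(\theta_0)h+o_P(1).$$
*Thus $\hat\theta_N$ is regular, and it is efficient in the sense of the convolution theorem.*

## 6. Examples

### 6.1. The Ornstein-Uhlenbeck and Cox-Ingersoll-Ross processes

Consider

$$dX_t=-a(X_t-\bar x)\,dt+\sqrt{2aV+a\zeta(X_t-\bar x)/V}\;dB_t,$$

with parameters in a compact box on which $a,V>0$. For $\zeta=0$ this is the Ornstein-Uhlenbeck process. Otherwise it is an affine image of a Cox-Ingersoll-Ross process. In both cases (H1) holds and the spectral gap is $a$, which gives (H4).

On polynomials of degree at most $k$, the generator is a triangular matrix, smooth in the parameters, with distinct eigenvalues $0,-a,\dots,-ka$. Together with the linear growth of the coefficients, this gives (H2) and (H5). The linear drift and reversibility yield

$$C_1=\bar x,\qquad C_2(g)=Ve^{-ag},\qquad C_3(g_1,g_2)=\zeta e^{-a(g_1+g_2)}.$$

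So $\vartheta_1=\bar x$, $\vartheta_2=(V,a)$, $\vartheta_3=\zeta$ is a graded chart. The order is 2 for the Ornstein-Uhlenbeck model, and 3 when $\zeta$ is unknown.

In Gaussian noise, each block can be estimated consistently if and only if the corresponding rate in Table 1 tends to infinity. When the slowest rate of the model does so, $\delta_N\to0$ and $v_N\to\infty$, the last column gives the asymptotic covariance of $\hat\theta_N$.

| Block | Rate | $I_k^{-1}$ |
|---|---|---|
| $\bar x$ | $(N/\rho_N^2)^{1/2}$ | $1$ |
| $(V,a)$ | $(N/(\rho_N^4\delta_N))^{1/2}$ | $\begin{pmatrix}4a&4a^2/V\\4a^2/V&8a^3/V^2\end{pmatrix}$ |
| $\zeta$ | $(N/(\rho_N^6\delta_N^2))^{1/2}$ | $4a^2$ |

**Table 1.** Rates and asymptotic covariances in strong noise.

### 6.2. Uniformly elliptic diffusions with linear drift

Let $k\in\{3,4,5\}$. Let $h$ be the $k$-th derivative of an even, smooth, compactly supported probability density, and let $\varphi$ be the standard normal density. For $\lambda$ in a small symmetric interval, put

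$$\pi_\lambda=\varphi+\lambda h,\qquad b(x)=-x,\qquad\sigma^2(x,\lambda)=\frac2{\pi_\lambda(x)}\int_x^\infty y\,\pi_\lambda(y)\,dy.$$

Then $\sigma^2$ is smooth, positive and equal to 2 outside a compact set, and $\pi_\lambda$ is the invariant density. Lemma 2.1 applies, and comparison with the Gaussian Poincaré inequality gives a uniform spectral gap.

The $k$-th moment of $\pi_\lambda$ determines $\lambda$, and the lower moments are those of $\varphi$. We have $M_1=0$, $M_2(g)=e^{-g}$ and $M_3(g)=e^{-|g|}\int x^3\pi_\lambda$. For $k=5$, changing $\lambda$ into $-\lambda$ changes $X$ into $-X$, which preserves $M_4$. Hence the order is exactly $k$ in all three cases.

### 6.3. Models of any order

Let $B$ be a stationary Brownian motion on the circle, let $p\ge2$ be an integer, and set

$$X_t=\cos B_t+\lambda\cos(pB_t),\qquad|\lambda|\le1/(2p^2).$$

The derivative of the $p$-th Chebyshev polynomial is bounded by $p^2$ on $[-1,1]$. So $X$ is a strictly increasing function of the reversible diffusion $\cos B$, whose spectral gap is $1/2$. The $M_k^\lambda$ are polynomials in $\lambda$ with bounded continuous coefficients, and $M_2^\lambda(0)=(1+\lambda^2)/2$ determines $|\lambda|$.

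The expectation of $\prod_r\exp(\mathrm i\,n_rB_{t_r})$ vanishes unless $\sum n_r=0$. An odd number of frequencies $\pm p$ needs at least $p$ frequencies $\pm1$ to cancel it. Therefore $M_k^\lambda$ is even in $\lambda$ for $k\le p$, while the odd part of $\mathbb E_\lambda X_0^{p+1}$ is $(p+1)2^{-p}\lambda$.

So (H1)-(H5) hold and the order is $p+1$. Order 1 is obtained in Section 6.1 when only $\bar x$ is unknown. Thus every positive integer occurs as the exponent in (1.3).

## 7. Concluding remarks

The parameters of a hidden diffusion can be estimated far beyond the noise level at which its path can be recovered. In strong noise, the rate for a parameter depends on the first correlation function in which it appears, whether it belongs to the drift or to the diffusion coefficient.

The results have three limitations. First, the contrasts require the correlation functions of the model, which in general must be computed numerically. Second, when $\rho_N^2\delta_N\to0$, Theorem 5.2 gives only the rate $\sqrt{T_N}$, and for bounded $\rho_N$ local means estimate the diffusion coefficient faster. Third, the lower bounds concern Gaussian noise. They show that (5.2) is exact over the class of all centred noises of variance one, but a particular non-Gaussian law may allow more.

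## 8. Proofs

The letter $c$ denotes constants which do not depend on $N$. We use several times the following consequence of the Cauchy-Schwarz inequality:

$$\Big|\int h\,d(P-Q)\Big|\le(2\|P-Q\|)^{1/2}\Big(\int h^2\,d(P+Q)\Big)^{1/2}. \tag{8.1}$$

**Proof of Lemma 2.1.** Property (H1) is classical for positive recurrent one-dimensional diffusions, $\nu_\theta$ being the normalized speed measure (Rogers and Williams (2000), Chapter V). The moment bound follows from linear growth and the Burkholder and Gronwall inequalities.

Let $\theta_n\to\theta$. The speed densities converge locally uniformly and the family $(\nu_{\theta_n})$ is tight, so $\|\nu_{\theta_n}-\nu_\theta\|\to0$. For each starting point, the laws on path space converge weakly, because the coefficients converge locally uniformly and the limit equation is well posed (Stroock and Varadhan (1979), Theorem 11.1.4). Hence the stationary laws converge weakly. Uniform integrability then gives the continuity in (H2).

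Suppose that all the correlation functions of $\theta$ and $\theta'$ agree. By Lemma A.1, the two stationary processes have the same law. The quadratic variation and the finite variation part of $X$ then show that the coefficients agree almost everywhere, hence everywhere. $\square$

**Proof of Lemma 3.1.** Fix all the gaps except $g_r$. By the Markov property, $M_k^\theta(g)=\int\phi_1\,P^\theta_{g_r}\phi_2\,d\nu_\theta$, where $\phi_1,\phi_2\in L^2(\nu_\theta)$ do not depend on $g_r$. By the spectral theorem,

$$(M_k^\theta-M_k^{\theta'})(g)=\int_{(0,1]}x^{g_r/\delta}\,\pi(dx)$$

for a finite signed measure $\pi$. If this vanishes for all $g_r\in\delta\mathbb N^*$, all the moments of $x\,\pi(dx)$ vanish. Then $\pi=0$, and the difference vanishes for all $g_r\ge0$. Apply this to $r=1,\dots,k-1$ in turn. $\square$

**Proof of Lemma 3.2.** The pair $(X,X')$ has continuous paths and a weakly continuous transition kernel, so it is strong Markov. Started on the diagonal, its law is symmetric. This proves the first claim, and the coupling inequality gives $\beta_\theta(t)\le\mathbb P(\tau>t)$.

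Let $s(x,x')=\operatorname{sgn}(x-x')$. The product $s(X_0,X_0')s(X_t,X_t')$ equals 1 on $\{\tau>t\}$, by continuity of the paths. On $\{\tau\le t\}$ the exchange reverses its sign. Hence

$$\mathbb P(\tau>t)=\int s\,(P_t^\theta\otimes P_t^\theta)s\;d(\nu_\theta\otimes\nu_\theta).$$

Since $s$ is centred, $|(P_t^\theta\otimes P_t^\theta)s(x,x')|\le2\|P_t^\theta(x,\cdot)-\nu_\theta\|+2\|P_t^\theta(x',\cdot)-\nu_\theta\|$. This gives the upper bound. If the spectral gap is at least $a$, so is that of the product semigroup, and the same identity gives $\mathbb P(\tau>t)\le e^{-at}$. $\square$

**Proof of Lemma 3.3.** Let $k\ge2$. One of the gaps is at least $|g|/(k-1)$. Replace the group of variables after this gap by an independent copy. The joint cumulant becomes zero. By (8.1) and (H2), each mixed moment changes by at most $c\,\beta_\theta(|g|/(k-1))^{1/2}$. This proves the first bound.

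For a smooth function $F$ and a ball $U$ of radius $\eta$ centred at $\theta$, Taylor's formula gives

$$|\nabla F(\theta)|\le c\big(\eta^{-1}\sup_U|F|+\eta\sup_U|\nabla^2F|\big).$$

Take $F=C_k^{\,\cdot}(g)$ and $\eta=\eta_0(1+|g|)^{-q'}$, with $\eta_0$ small and $q'$ large. By (H5), the first derivatives decay faster than any power of $|g|$. Higher derivatives follow by induction. $\square$

**Proof of Proposition 3.1.** Let $\|w\|_*=1$. Since $\delta\sum_{j\ge1}(1+j\delta)^{-2}\le1$, we have

$$\delta^{k-1}\sum_{g\in(\delta\mathbb N^*)^{k-1}}(1+|g|)\,|w(g)|\le1. \tag{8.2}$$

Products of the $\varepsilon_i$ over distinct sets of indices are orthonormal. Thus $\mathbb E\,G_N(w)^2=\int w^2d\mu_{k,N}\le1$.

Expand $S_N(w)=\sum_{A\subset\{1,\dots,k\}}S^A$, where $S^A$ takes the factor $\rho\varepsilon_{i_r}$ for $r\in A$ and $X_{i_r\delta}$ for $r\notin A$. The term $A=\{1,\dots,k\}$ is $\sqrt{(\rho^2\delta)^k/T}\,G_N(w)$.

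*Mixed terms.* Let $|A|=j$ with $1\le j<k$. For fixed $(i_r)_{r\in A}$, the sum of $|w(g_{\mathbf i})|$ over the other indices is at most $\delta^{j-k}$. To see this, choose $r_0\in A$, attach to each free index the adjacent gap on the side of $r_0$, and sum from the outermost indices inwards. Also $\sum_{\mathbf i}|w(g_{\mathbf i})|\le N\delta^{1-k}$. Orthonormality, the independence of $X$ and the noise, and Minkowski's inequality give

$$\mathbb E(S^A)^2\le c\,\frac{\delta^{2k-2}\rho^{2j}}{N^2}\,\delta^{j-k}\,N\delta^{1-k}=c\,\frac{(\rho^2\delta)^j}T\le c\,\frac{v^{k-1}}T.$$

*The term $A=\emptyset$.* Fix $g$. Let $F_i$ be the product of the $k$ values of $X$ at the times starting from $i\delta$ with gaps $g$, minus $M_k^\theta(g)$. Let $\alpha(t)$ be the total variation distance between the law of $X_t$ and $\nu_\theta$. It decreases to zero by (H1).

If $l\delta>|g|$, the law of $(F_i,F_{i+l})$ is within $\beta_\theta(l\delta-|g|)+\alpha(i\delta)$ of the law of $(F_i,F^*)$, where $F^*$ is an independent stationary version. Since $F^*$ is centred, (8.1) gives

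$$|\mathbb EF_iF_{i+l}|\le c\,\beta_\theta(l\delta-|g|)^{1/2}+c\,\alpha(i\delta)^{1/2}.$$

For the other values of $l$ we use the bound $c$. Summing, we obtain

$$\mathbb E\Big(\frac1N\sum_{i\le N-|g|/\delta}F_i\Big)^2\le c(1+|g|)\,\omega_N,\qquad\omega_N=\frac1T\Big(1+\int_0^T\big(\beta_\theta^{1/2}+\alpha^{1/2}\big)dt\Big)\to0.$$

By Minkowski's inequality and (8.2), $\mathbb E(S^\emptyset-s_N(w,\theta))^2\le c\,\omega_N$. In the stationary case $\alpha=0$, and (H4) gives $\omega_N\le c/T$ uniformly in $\theta$. $\square$

**Proof of Theorem 4.1.** By linearity it suffices to treat $\sum_kG_N(w_k)$, a finite sum with $w_k$ of order $k$. Its variance is $\sum_k\int w_k^2\,d\mu_{k,N}$, which tends to $\sum_k\int w_k^2\,dg$.

We make two approximations in $L^2$, both uniform in $N$. First, by (8.2), we may assume that $w_k(g)=0$ for $|g|>L$. Second, we may assume that the noise is bounded. Indeed, let $\varepsilon_i'$ be a bounded, centred function of $\varepsilon_i$ with variance one and with $r=\mathbb E\varepsilon_i\varepsilon_i'$ close to 1. Replacing $\varepsilon$ by $\varepsilon'$ changes $G_N(w_k)$ by a variable with second moment $2(1-r^k)\int w_k^2d\mu_{k,N}$.

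Now group the terms according to the integer part of $i_1\delta$. This gives $\lfloor T\rfloor+1$ centred variables, which are $\lceil L+1\rceil$-dependent and have variances $O(1/T)$.

A multilinear polynomial $\Pi$ of bounded degree in the bounded variables $\varepsilon_i$ satisfies $\|\Pi\|_4\le c\|\Pi\|_2$. This follows by induction on the degree. Write $\Pi-\mathbb E\Pi=\sum_i\varepsilon_i\Pi_i$, where $\Pi_i$ depends on earlier variables only; the Burkholder and Minkowski inequalities give $\|\Pi-\mathbb E\Pi\|_4^2\le c\sum_i\|\Pi_i\|_4^2$. So the groups have fourth moments $O(T^{-2})$, and Lemma A.2 concludes. $\square$

**Proof of Theorem 4.2.** Put $\gamma=(\rho^2\delta)^{-1/2}$, so that $\gamma\to0$ and $\gamma^2v=1+\gamma^2$. Fix an integer $K\ge4$ with $K>2K_0$. Then $T\gamma^K\to0$. Set

$$\ell=T^{1/K^2},\qquad n=\lfloor T/\ell\rfloor.$$

Both tend to infinity, and $\ell^K\le1/\gamma$ for large $N$.

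Split $\{1,\dots,N\}$ into consecutive blocks $J_1,\dots,J_n$ whose sizes differ by at most one. Then $\delta|J_j|\sim\ell$ uniformly in $j$. Put $J_0=\emptyset$ and $W_j=J_{j-1}\cup J_j$. Below, $W$ is a block or a union of two adjacent blocks, and all estimates are uniform in $W$. We divide the observations by $\rho$ and keep the notation $P_\theta^N$ for their law.

*Step 1: truncation.* Let $\xi_i=\rho^{-1}\max(-\ell,\min(X_{i\delta},\ell))$, and let $\bar P_\theta$ be the law of $Z=(\xi_i+\varepsilon_i)_{i\le N}$. By (H2), for $q>K^2$,

$$\sup_\theta\|P_\theta^N-\bar P_\theta\|\le c\,T\ell^{-q}\to0. \tag{8.3}$$

For large $N$, the Euclidean norm of $\xi_W=(\xi_i)_{i\in W}$ satisfies $|\xi_W|^2\le3\ell^3\gamma^2\le\gamma$.

Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^N$. In the rest of this proof, $\|\cdot\|_p$ is the norm of $L^p(\Gamma)$, $2\le p<\infty$. The density of $Z_W$ with respect to the standard Gaussian measure is

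$$p_W^\theta(z)=\mathbb E_\theta\,e_W(\xi,z),\qquad e_W(\xi,z)=\exp\big(\xi_W\cdot z_W-|\xi_W|^2/2\big).$$

For each value of $\xi$ we have $\|e_W^{\pm1}\|_p\le c$ and $\|e_W-1\|_p\le c\gamma^{1/2}$. The Jensen, Minkowski and Hölder inequalities then give, uniformly in $\theta$,

$$\|(p_W^\theta)^{\pm1}-1\|_p\le c_p\,\gamma^{1/2}. \tag{8.4}$$

*Step 2: Markov approximation.* Let $Q_\theta$ have density $\prod_{j=1}^np^\theta_{W_j}/p^\theta_{J_{j-1}}$ with respect to $\Gamma$, where $p^\theta_\emptyset=1$. Under $Q_\theta$ the blocks form a Markov chain, and by induction each $Z_{W_j}$ has the same law as under $\bar P_\theta$. We claim that

$$\sup_\theta\|\bar P_\theta-Q_\theta\|\to0. \tag{8.5}$$

We drop $\theta$ from the notation. Changing the conditional laws one at a time gives $\|\bar P-Q\|\le\sum_{j\ge2}d_j$, where

$$d_j=\mathbb E\,\big\|\mathcal L(Z_{J_j}\mid Z_{J_1},\dots,Z_{J_{j-1}})-\mathcal L(Z_{J_j}\mid Z_{J_{j-1}})\big\|$$

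is computed under $\bar P$. Write $A=J_{j-1}$, $J=J_j$, $W=W_j$, and let $t_0$ be the first sampling time of $A$. Given $X_{t_0}$, the vector $Z_W$ is independent of the earlier blocks. By convexity, $d_j$ can only increase if the first conditioning is replaced by conditioning on $(X_{t_0},Z_A)$. Denoting by $p^x$ the densities given $X_{t_0}=x$, we get

$$d_j\le\frac12\int\nu(dx)\int\frac{|p_W^x\,p_A-p_A^x\,p_W|}{p_A}\,d\Gamma. \tag{8.6}$$

Let $X'$ be an independent stationary copy of $X$, with truncated values $\xi'$. Let $t_0+\tau$ be the first meeting time of $X$ and $X'$ from $t_0$ on. For fixed $z$,

$$p_W^x\,p_A-p_A^x\,p_W=\mathbb E\Big[e_A(\xi,z)\,e_A(\xi',z)\big(e_J(\xi,z)-e_J(\xi',z)\big)\,\Big|\,X_{t_0}=x\Big].$$

Exchange the two paths after $t_0+\tau$. The factor $e_A(\xi,z)e_A(\xi',z)$ is a product over $i\in A$ of symmetric functions of $(\xi_i,\xi_i')$, so it does not change. On $\{\tau\le\delta|A|\}$ the last factor changes sign. By Lemma 3.2, this event contributes exactly zero.

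On the complementary event we integrate first in $z$. By Hölder's inequality and (8.4), for all values of $\xi$ and $\xi'$,

$$\int e_A(\xi,z)\,e_A(\xi',z)\big(e_J(\xi,z)+e_J(\xi',z)\big)\,p_A^{-1}\,d\Gamma\le c.$$

So (8.6) and Lemma 3.2 give $d_j\le c\,\mathbb P(\tau>\delta|A|)\le 4c\,\beta_\theta(\ell/2)$. Since $n\le\ell^{K^2}$, (H4) proves (8.5).

*Step 3: expansion on one or two blocks.* Let $(\theta_N)$ have profile $f$, and put $D_W=p_W^{\theta_N}-p_W^{\theta_0}$. From now on, primes refer to a second sequence, with profile $f'$. Let $n_W\in\{1,2\}$ be the number of blocks in $W$. We show that

$$\|D_W\|_p=O(n^{-1/2}),\qquad n\int D_WD'_W\,d\Gamma-n_W\langle f,f'\rangle\to0. \tag{8.7}$$

In the notation of Lemma A.4,

$$D_W=\sum_{k\ge1}\frac1{k!}\,a_k\cdot H_k(z_W),\qquad a_k=\mathbb E_{\theta_N}\xi_W^{\otimes k}-\mathbb E_{\theta_0}\xi_W^{\otimes k}.$$

Since $|a_k|\le2\gamma^{k/2}$, the terms $k>K$ have total $L^p$ norm $O(\gamma^{(K+1)/2})$, which is $o(T^{-1/2})$ and hence $o(n^{-1/2})$.

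Let $k\le K$. By (H2), truncation at level $\ell$ changes a correlation of order $k$ by $O(1/T)$. By the moment-cumulant formula and the boundedness of $f_{j,N}$ for $j<k$,

$$M_k^{\theta_N}-M_k^{\theta_0}=C_k^{\theta_N}-C_k^{\theta_0}+O\big(\sqrt{v^{k-1}/T}\big),$$

uniformly in the times. As $\rho^{-k}=\gamma^k\delta^{k/2}$, the entries of $a_k$ are

$$a_k(\mathbf i)=\sqrt{\delta^k/T}\,\big(f_{k,N}(\delta\mathbf i)+O(\gamma)\big),\qquad\mathbf i\in W^k.$$

The tensor formed by the $O(\gamma)$ terms, multiplied by $\sqrt n$, has squared norm $O(\ell^{k-1}\gamma^2)=o(1)$. The main part of $n\,a_k\cdot a_k'/k!$ is

$$\frac{n\delta}T\sum_{i_1\in W}\Big\{\frac{\delta^{k-1}}{k!}\sum_{i_2,\dots,i_k\in W}(f_{k,N}f'_{k,N})(\delta\mathbf i)\Big\}.$$

The expression in braces is bounded, because $\|f_{k,N}\|_*$ and $\|f'_{k,N}\|_*$ are bounded. It converges to the $k$-th term of (4.2), uniformly over those $i_1$ whose distance in time from the ends of $W$ exceeds $\sqrt\ell$. The proportion of the other $i_1$ tends to zero, and $n\delta|W|/T-n_W\to0$. Since $f_k=0$ for $k>K$, Lemma A.4 now gives (8.7).

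*Step 4: the likelihood ratio of the Markov chains.* We have $dQ_{\theta_N}/dQ_{\theta_0}=\prod_j(1+\eta_j)$. Here, with $A=J_{j-1}$ and $W=W_j$,

$$\eta_j=\frac{D_W\,p_A^{\theta_0}-D_A\,p_W^{\theta_0}}{p_A^{\theta_N}\,p_W^{\theta_0}}.$$

Under $Q_{\theta_0}$ the $\eta_j$ are martingale differences. By (8.4) and (8.7), $\|\eta_j-(D_W-D_A)\|_p=o(n^{-1/2})$. Under $\Gamma$, $D_A$ is the conditional expectation of $D_W$ given $z_A$. Therefore

$$n\int(D_W-D_A)(D_W'-D_A')\,d\Gamma=n\int D_WD_W'\,d\Gamma-n\int D_AD_A'\,d\Gamma\to\langle f,f'\rangle.$$

This also holds for $j=1$, where $D_A=0$. Under both $Q_{\theta_0}$ and $\bar P_{\theta_0}$, the density of $Z_W$ is $p_W^{\theta_0}$. Using (8.4) again, we obtain under either law, uniformly in $j$,

$$n\,\mathbb E\,\eta_j\eta_j'\to\langle f,f'\rangle,\qquad\mathbb E|\eta_j|^p=O(n^{-p/2}).$$

In particular $\mathbb E\max_j\eta_j^4\to0$.

If $|i-j|\ge3$, a whole block separates $W_i$ from $W_j$. By (8.1), the covariance of $\eta_i\eta_i'$ and $\eta_j\eta_j'$ under $\bar P_{\theta_0}$ is then $O(n^{-2}\beta_{\theta_0}(\ell/2)^{1/2})$. The remaining $O(n)$ covariances are $O(n^{-2})$. Hence $\sum_j\eta_j\eta_j'\to\langle f,f'\rangle$ in $\bar P_{\theta_0}$-probability, and by (8.5) also in $Q_{\theta_0}$-probability.

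By Lemma A.3 and the Cramér-Wold device, the sums $\sum_j\eta_j$ are jointly asymptotically centred Gaussian under $Q_{\theta_0}$, with covariances $\langle f,f'\rangle$. Since

$$\sum_j\log(1+\eta_j)=\sum_j\eta_j-\tfrac12\sum_j\eta_j^2+o_P(1),$$

the theorem holds with $Q$ in place of $P^N$.

Finally, by (8.3) and (8.5), both $dP^N_{\theta_0}/dQ_{\theta_0}-1$ and $dP^N_{\theta_N}/dQ_{\theta_0}-dQ_{\theta_N}/dQ_{\theta_0}$ tend to zero in $L^1(Q_{\theta_0})$. So the likelihood ratios of the laws $P^N$ have the same joint limit under $Q_{\theta_0}$, and hence under $P^N_{\theta_0}$. $\square$

**Proof of Theorem 5.1.** *Point 1.* By Proposition 3.1 and (5.2), $S_N(w_a)-s_N(w_a,\theta_0)\to0$ in $L^2$ for each term of (5.1). Dominated convergence gives $\mathbb E\,\mathcal E_N(\theta_0)\to0$. This is uniform in $\theta_0$ in the stationary case under (H4).

Let $d_N(\theta,\theta')$ be the sum (5.1) with $s_N(w_a,\theta')$ in place of $S_N(w_a)$. The triangle inequality gives $d_N(\tilde\theta_N,\theta_0)\le2\mathcal E_N(\theta_0)$. It remains to prove that, for each $\epsilon>0$,

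$$\liminf_N\ \inf\{d_N(\theta,\theta'):|\psi(\theta)-\psi(\theta')|\ge\epsilon\}>0.$$

Suppose not. Along a subsequence we then have $d_N(\theta_N,\theta_N')\to0$, $\theta_N\to\theta$, $\theta_N'\to\theta'$ and $\delta_N\to\delta_\infty$, with $\psi(\theta)\ne\psi(\theta')$. Let $\mu_k$ be Lebesgue measure on $\mathbb R_+^{k-1}$ if $\delta_\infty=0$, and $\delta_\infty^{k-1}$ times the counting measure of $(\delta_\infty\mathbb N^*)^{k-1}$ otherwise. By (H2) and (8.2) we can pass to the limit in (3.2):

$$\int e^{-a\cdot g}\,(M_k^\theta-M_k^{\theta'})\,d\mu_k=0\qquad\text{for all }k\le m,\ a\in(\mathbb N^*)^{k-1}.$$

Apply the Weierstrass theorem in the variables $e^{-g_r}$. It shows that the finite signed measure $e^{-|g|}(M_k^\theta-M_k^{\theta'})\,d\mu_k$ is zero. By continuity if $\delta_\infty=0$, and by Lemma 3.1 otherwise, $M_k^\theta=M_k^{\theta'}$ for every integer $k\le m$. This contradicts (H3) and the definition of $m(\psi)$.

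*Point 2.* There are an integer $k\le m$ and a subsequence along which $T/v^k\to u<\infty$ and $\delta_N$ converges. Thus (4.1) holds along this subsequence. Choose $\theta_0,\theta_1$ with $\psi(\theta_0)\ne\psi(\theta_1)$ and $m(\theta_0,\theta_1)\ge k$. Their cumulants of order less than $k$ agree. By Lemma 3.3, the constant sequence $\theta_N=\theta_1$ has the profile

$$f_k=\sqrt u\,(C_k^{\theta_1}-C_k^{\theta_0})=\sqrt u\,(M_k^{\theta_1}-M_k^{\theta_0}),\qquad f_j=0\ \text{ for }j\ne k.$$

By Theorem 4.2, the log-likelihood ratio converges in law to $\mathcal N(-\frac12\langle f,f\rangle,\langle f,f\rangle)$. Le Cam's first lemma gives mutual contiguity. An estimator which converges to $\psi(\theta_0)$ under $\theta_0$ therefore also does so under $\theta_1$, along the subsequence.

*Point 3.* The smallest sum of errors is $\mathbb E_{\theta_0}\min(1,dP^N_{\theta_1}/dP^N_{\theta_0})$. With the same profile as above, it tends to $2\Phi(-\frac12\langle f,f\rangle^{1/2})$. $\square$

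**Proof of Lemma 5.1.** Let $E_k(\theta)$ be the span of the gradients $\nabla_\theta M_j^\theta(g)$, over $j\le k$ and all $g$. Its dimension is lower semicontinuous and takes finitely many values. So the dimensions of $E_1,\dots,E_m$ are all locally constant on a dense open set.

Take a point of this set. For $k=1,\dots,m$ in turn, let $\vartheta_k$ consist of functions $\theta\mapsto M_k^\theta(g)$, for finitely many $g$, whose gradients at this point complete the basis already chosen for $E_{k-1}$ into a basis of $E_k$. Add further coordinates, if needed, to obtain a chart on a small box.

Since the dimensions are constant, the gradients of $\vartheta_1,\dots,\vartheta_k$ span $E_k$ on the whole box. So $M_k^\theta$ depends on these coordinates only. There is in fact no further coordinate, because $M_1^\theta,\dots,M_m^\theta$ determine $\theta$.

Finally, at the selected points $g$, the continuous function $h\cdot\dot C_k^\theta=h\cdot\partial_{\vartheta_k}M_k^\theta$ takes the components of $h$ as its values. Hence $I_k$, which is finite by Lemma 3.3, is positive definite. $\square$

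**Proof of Theorem 5.2.** *Point 1.* We work under $\mathbb P_{\theta_N}$. By Theorem 5.1, $\tilde\theta_N\to\theta_0$ in probability. Let $U\subset O$ be a closed ball centred at $\theta_0$. For $u\in U$, put

$$\Xi_{k,N}(u)=\sqrt{T/v^k}\,\big(S_N(\dot C_k^u)-s_N(\dot C_k^u,\theta_N)\big).$$

This expression is linear in the weight. By Lemma 3.3 and Proposition 3.1, $\Xi_{k,N}(u)$ and each of its derivatives in $u$ are bounded in $L^2$, uniformly in $u\in U$ and $N$. The Sobolev inequality on $U$ gives $\sup_U|\nabla\Xi_{k,N}|=O_P(1)$. Hence

$$\Xi_{k,N}(\tilde\theta_N)=\Xi_{k,N}(\theta_0)+o_P(1),$$

and $\Xi_N=(\Xi_{k,N}(\tilde\theta_N))_{k\le m}$ is tight. If $v\to\infty$, (3.3) gives $\Xi_{k,N}(\theta_0)=G_N(\dot C_k^{\theta_0})+o_P(1)$. Then $\Xi_N$ converges in law to $\mathcal N(0,I(\theta_0))$, by Theorem 4.1.

Put $\Psi_N(\theta)=(s_N(\dot C_k^{\tilde\theta_N},\theta))_{k\le m}$ and $\mathbf S_N=(S_N(\dot C_k^{\tilde\theta_N}))_{k\le m}$. The zeros of $\mathcal F_N$ are the solutions of $\Psi_N(\theta)=\mathbf S_N$. By (3.2), (H5) and Lemma 3.3, the Jacobian of $\Psi_N$ converges in probability, uniformly on $U$, to the continuous matrix $A(\theta)$ with blocks

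$$A_{kj}(\theta)=\int\dot C_k^{\theta_0}\,(\partial_{\vartheta_j}M_k^\theta)^\top dg.$$

Both this Jacobian and $A(\theta)$ are block lower triangular. The diagonal blocks of $A(\theta_0)$ are the $I_k(\theta_0)$, so $A(\theta_0)$ is invertible.

Shrink $U$ so that $A(\theta_0)^{-1}A(\theta)$ is within $1/4$ of the identity on $U$, in operator norm. With probability tending to one, the map

$$\theta\mapsto\theta-A(\theta_0)^{-1}\big(\Psi_N(\theta)-\mathbf S_N\big)$$

is then $\frac12$-Lipschitz on $U$. It moves $\theta_N$ by $A(\theta_0)^{-1}R_N^{-1}\Xi_N$, which is $o_P(1)$ by (1.3). So, with probability tending to one, it maps $U$ into itself and has a unique fixed point there, at distance $o_P(1)$ from $\theta_0$. Since $\tilde\theta_N\to\theta_0$, this fixed point is $\hat\theta_N$ with probability tending to one.

Let $A_N$ be the average of the Jacobian of $\Psi_N$ over the segment $[\theta_N,\hat\theta_N]$. Then $A_N\to A(\theta_0)$ in probability, and

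$$(R_NA_NR_N^{-1})\,R_N(\hat\theta_N-\theta_N)=\Xi_N.$$

The matrix $R_NA_NR_N^{-1}$ is block lower triangular, with blocks $v^{-(k-j)/2}(A_N)_{kj}$ for $j\le k$. Its inverse is $O_P(1)$, and tends to $I(\theta_0)^{-1}$ if $v\to\infty$. This proves point 1.

*Point 2.* Condition (4.1) holds with $\delta_\infty=0$. Let $\theta_N=\theta_0+R_N^{-1}h$, with $h=(h_1,\dots,h_m)$. For every $k\ge1$,

$$f_{k,N}=\sum_{j\le\min(k,m)}v^{-(k-j)/2}\;h_j\cdot\int_0^1\partial_{\vartheta_j}C_k^{\theta_0+s(\theta_N-\theta_0)}\,ds.$$

By Lemma 3.3, $(\theta_N)$ has the profile $f_k=h_k\cdot\dot C_k^{\theta_0}$ for $k\le m$, and $f_k=0$ for $k>m$. For two vectors $h,h'$, this gives $\langle f,f'\rangle=h^\top I(\theta_0)h'$.

Let $L_N(h)$ be the log-likelihood ratio, let $(e_r)$ be the canonical basis of $\mathbb R^d$, and define $\Delta_{N,r}=L_N(e_r)+\frac12I(\theta_0)_{rr}$. Apply Theorem 4.2 jointly to $h,e_1,\dots,e_d$. It shows that $\Delta_N$ converges in law to $\mathcal N(0,I(\theta_0))$. It also shows that $L_N(h)-h\cdot\Delta_N+\frac12h^\top I(\theta_0)h$ converges to a Gaussian variable with mean and variance zero. This is the stated expansion.

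By point 1, under each of these local alternatives $R_N(\hat\theta_N-\theta_N)$ has the limit $\mathcal N(0,I(\theta_0)^{-1})$. Hence $\hat\theta_N$ is regular and efficient. $\square$

## Appendix

The first result is due to Petersen (1982).

**Lemma A.1.** *A probability on $\mathbb R^k$ whose one-dimensional marginals are determined by their moments is determined by its mixed moments.*

The next is a special case of Berk (1973), the case $s=0$ being trivial.

**Lemma A.2.** *Let $(\chi_{n,j})_{j\le n}$ be centred and $L$-dependent in each row, with $L$ fixed and $\mathbb E\chi_{n,j}^4\le c/n^2$. If $\operatorname{Var}\sum_j\chi_{n,j}\to s^2$, then $\sum_j\chi_{n,j}$ converges in law to $\mathcal N(0,s^2)$.*

We also use Theorem 3.2 of Hall and Heyde (1980), with a constant limit.

**Lemma A.3.** *Let $(\eta_{n,j})$ be an array of martingale differences. If $\mathbb E\max_j\eta_{n,j}^2\to0$ and $\sum_j\eta_{n,j}^2$ tends to a constant $s^2$ in probability, then $\sum_j\eta_{n,j}$ converges in law to $\mathcal N(0,s^2)$.*

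The last lemma states the orthogonality and hypercontractivity of Hermite polynomials (Janson (1997), Chapters 3 and 5). Tensors carry the Euclidean inner product of their entries.

**Lemma A.4.** *Let $\Gamma$ be the standard Gaussian measure in any finite dimension. Define symmetric tensors $H_k(z)$ by $e^{\xi\cdot z-|\xi|^2/2}=\sum_k\xi^{\otimes k}\cdot H_k(z)/k!$. For symmetric tensors $a,a'$ of orders $k,k'$, and for $p\ge2$,*

$$\int\frac{a\cdot H_k}{k!}\,\frac{a'\cdot H_{k'}}{k'!}\,d\Gamma=\mathbf 1_{\{k=k'\}}\frac{a\cdot a'}{k!},\qquad\Big\|\frac{a\cdot H_k}{k!}\Big\|_{L^p(\Gamma)}\le(p-1)^{k/2}\frac{|a|}{\sqrt{k!}}.$$
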